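\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\U}{\mathcal U}
\newcommand{\Atup}{\mathbf A}
\newcommand{\inte}{{\rm int}\,}
\newcommand{\spn}{{\rm span}\,}
\newcommand{\dist}[2]{{\rm dist}\left(#1;#2\right)}
\newcommand{\RSFP}{{\rm RSFP}}

\begin{document}

\title{On polyhedral split feasibility problems under ellipsoidal
uncertainty: optimal error bound exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robust split feasibility problem asks for $x\in C$ such that $Ax\in Q$ for
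every $A$ in a set $\U$ of $m\times n$ matrices. Let $C$ be a polyhedron and
$Q$ a polyhedral cone. If $\U$ is a polytope, every solvable problem has a
linear error bound. This paper measures what is lost when $\U$ is an ellipsoid
with $k\ge2$ parameters and $m\ge2$. Every solvable problem is shown to have,
on bounded sets, a H\"older error bound with exponent $4^{1-m}$, whatever the
number of variables and of facets. For almost every ellipsoid with
$n\ge(k+1)m$, no larger exponent is valid for all $C$ and $Q$. For almost every
ellipsoid with $m\le n$, the best exponent valid for all $C$ and $Q$ is
$2^{-\delta}$, where $\delta\sim\min\{2m,\,(m+2n+2\sqrt{mn})/k\}$ as $m$, $k$
and $n/k$ tend to infinity. For square matrices this reads $\delta\sim5n/k$.
The examples attaining this rate are obtained from an Euler class computation.
\end{abstract}

\section{Introduction}\label{Sect:1}

Given closed convex sets $C\subseteq\R^n$ and $Q\subseteq\R^m$, and a compact
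convex set $\U$ of real $m\times n$ matrices, the robust split feasibility
problem is to
$$
  \hbox{find $x\in C$ such that}\quad Ax\in Q,\quad\forall A\in\U.
  \leqno(\RSFP)
$$
For a single matrix this is the problem of Censor and Elfving \cite{CenElf94}.
The robust version was studied by Uderzo \cite{Uder26}, who estimated the
distance from its solution set $S$ by means of the residual
$$
  \nu(x)=\max_{A\in\U}\dist{Ax}{Q}+\dist{x}{C}.
$$
The result in \cite[Section 4]{Uder26} concerns a polyhedron $C$, a pointed
polyhedral cone $Q$ and a polytope $\U$, subject to two regularity hypotheses:
\begin{itemize}
\item[$(h_1)$] every $A\in\U$ is onto (by compactness, at a uniform rate);
\item[$(h_2)$] the set $\bigcap_{A\in\U}A^{-1}(Q)$ has nonempty interior.
\end{itemize}
It states that, if $S\ne\varnothing$, then $\dist{x}{S}\le\kappa\nu(x)$ on
$\R^n$ for some $\kappa>0$. No condition links $C$ to the other data.

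When $\U$ is a polytope, $(\RSFP)$ is a finite system of linear inequalities,
so Hoffman's theorem \cite{Hoff52} yields this estimate even without $(h_1)$
and $(h_2)$. The assumption that one would like to remove is therefore the
polyhedrality of $\U$, which rules out the standard ellipsoidal model of robust
optimization \cite{BenNem99}, namely
\begin{equation}\label{eq:ell}
  \U=\Bigl\{A_0+\sum_{r=1}^k\omega_rA_r\ :\ \omega\in\R^k,\
  \|\omega\|\le1\Bigr\}.
\end{equation}
It is known that Hoffman's bound may fail for uncertain linear systems (see
Chuong and Jeyakumar \cite{ChuJey16}). The purpose of this paper is to
determine how much of it survives. Write $2^{-\delta(\U)}$ for the best
H\"older exponent that is valid, on bounded sets, for all polyhedra $C$ and all
polyhedral cones $Q$ with $S\ne\varnothing$. For $m,k\ge2$ the following facts
are proved.
\begin{itemize}
\item Every ellipsoid satisfies $\delta(\U)\le2m-2$. If $n\ge(k+1)m$, equality
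holds for almost every ellipsoid (Theorem \ref{thm:all}).
\item If $m\le n$, almost every ellipsoid satisfies
$$
  \delta(\U)=(1+o(1))\min\Bigl\{2m,\ \frac{m+2n+2\sqrt{mn}}{k}\Bigr\}
$$
as $m$, $k$ and $n/k$ tend to infinity (Corollary \ref{cor:asym}). Explicit
two-sided estimates for all $k\ge2$ are given in Theorem \ref{thm:generic}.
\end{itemize}
The lower bounds on $\delta(\U)$ come from problems in which $C$ is a subspace,
$Q$ is pointed and $(h_2)$ holds. For $m\le n$, hypothesis $(h_1)$ defines a
nonempty open set of tuples $(A_0,\dots,A_k)$. Thus the loss occurs while all
the other assumptions of Uderzo's theorem remain in force.

The closest earlier results concern general conic systems. Under
(\ref{eq:ell}), each facet of $Q$ produces one second-order cone constraint
\cite{BenNem99}. For $f$ such constraints, Luo and Sturm \cite{LuoStu00} proved
an error bound with exponent $2^{-d}$, where $d\le f$ measures the singularity
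of the system. This line of work starts from the facial reduction of Borwein
and Wolkowicz \cite{BorWol81} and from Sturm's theorem and worst-case example
for matrix inequalities \cite{Stur00}. It has been extended to other cones in
\cite{Lour21,LiLoPo21}. Recently Yi, Li and Pong \cite{YiLiPo26} developed a
parallel theory for convex inequalities, which gives the exponent
$2^{-\min\{f,n\}}$ for a class of systems of $f$ inequalities in $n$ variables.
These estimates treat the constraints as unrelated to each other. In $(\RSFP)$
their number is unrestricted, but all of them are drawn from one
$m$-dimensional linear family. No bound in terms of $m$ alone, and no
determination of the exponent for a generic ellipsoid, seems to be available in
the literature. The sources of the geometric and combinatorial ideas used here
are indicated where they are needed.

Section \ref{Sect:2} fixes the assumptions and collects the tools. Section
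\ref{Sect:3} bounds $\delta(\U)$ from both sides by the lengths of certain
chains of vectors and proves the first result. Section \ref{Sect:4} estimates
these lengths for generic ellipsoids. Section \ref{Sect:5} lists what remains
open.

As for notation, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean
norm and inner product, $e_1,e_2,\dots$ are the standard basis vectors, and
$|E|$ is the cardinality of a finite set $E$. The line and the ray generated by
$u$ are $\R u$ and $\R_+u$. The words ``almost every'' refer to Lebesgue
measure on the space of tuples $\Atup=(A_0,\dots,A_k)$. The letter $c$ stands
for positive constants that may change from line to line.

\section{Preliminaries}\label{Sect:2}

\subsection{Standing assumptions and the optimal exponent}

The following assumptions hold in the rest of the paper:
\begin{itemize}
\item[$(a_0)$] $C\subseteq\R^n$ is a polyhedron and $Q\subseteq\R^m$ is a
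polyhedral cone;
\item[$(a_1)$] $\U$ is given by (\ref{eq:ell}), with $m\ge2$ and $k\ge2$.
\end{itemize}

\begin{definition}
A solvable $(\RSFP)$ has an \emph{error bound with exponent} $\gamma\in(0,1]$
if for every bounded set $D\subseteq\R^n$ there is $\kappa>0$ such that
$$
  \dist{x}{S}\le\kappa\,\nu(x)^\gamma,\quad\forall x\in D.
$$
The number $\delta(\U)$ is the infimum of those $\delta\ge0$ for which every
solvable problem with uncertainty set $\U$ and data as in $(a_0)$ has an error
bound with exponent $2^{-\delta}$.
\end{definition}

An error bound with a given exponent implies one with any smaller exponent. If
$C$ is a cone, homogeneity makes it equivalent to the global estimate
$\dist{x}{S}\le\kappa\|x\|^{1-\gamma}\nu(x)^\gamma$ on $\R^n$.

\subsection{Conic characterization of $S$}

Write vectors of $\R^{k+1}$ as $z=(z_0,\bar z)$. Let
$L=\{z:\ z_0\ge\|\bar z\|\}$ be the Lorentz cone, which is self-dual, and set
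$[z,w]=z_0w_0-\langle\bar z,\bar w\rangle$. A vector $u$ is called \emph{null}
if $u\ne0$ and $[u,u]=0$. For a null vector $u$, the hyperplane
$H_u=\{z:\ [u,z]=0\}$ contains $u$, and
\begin{equation}\label{eq:space}
  z\in H_u\setminus\R u\quad\Longrightarrow\quad[z,z]<0.
\end{equation}
Indeed, $z'=z-(z_0/u_0)u$ is nonzero and satisfies $z'_0=0$ and
$[z',z']=[z,z]$.

The tuple $\Atup$ defines the bilinear map
$$
  B:\R^m\times\R^n\longrightarrow\R^{k+1},\qquad
  B(q,x)=\bigl(\langle q,A_0x\rangle,\dots,\langle q,A_kx\rangle\bigr).
$$
If $z=B(q,x)$, then $\min_{A\in\U}\langle q,Ax\rangle=z_0-\|\bar z\|$. Hence,
for $Q=\{y:\ \langle q_j,y\rangle\ge0,\ j=1,\dots,f\}$,
\begin{equation}\label{eq:S}
  S=\{x\in C\ :\ B(q_j,x)\in L,\ j=1,\dots,f\}.
\end{equation}
Moreover, with $z=B(q_j,x)$,
\begin{equation}\label{eq:res}
  \dist{z}{L}\le\max\{0,\|\bar z\|-z_0\}\le\|q_j\|\,\nu(x).
\end{equation}

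\begin{example}\label{ex:soyster}
Suppose that only the first column is uncertain, that is, $A_r=b_re_1^\top$ for
$r\ge1$. This is an instance of Soyster's model \cite{Soys73}. The constraint
$B(q,x)\in L$ becomes
$\langle q,A_0x\rangle\ge|x_1|\,(\sum_r\langle q,b_r\rangle^2)^{1/2}$, which is
a pair of linear inequalities. By (\ref{eq:res}) and Hoffman's theorem,
$\delta(\U)=0$. So no positive lower bound on $\delta(\U)$ can hold for all
ellipsoids.
\end{example}

\subsection{Tools from convex analysis and topology}

The following standard facts will be used.
\begin{itemize}
\item[$(t_1)$] Hoffman's theorem \cite{Hoff52}. If $P$ and $R$ are polyhedra,
$F$ is linear and $P\cap F^{-1}(R)\ne\varnothing$, then
$\dist{x}{P\cap F^{-1}(R)}\le c\,\dist{Fx}{R}$ for all $x\in P$.

\item[$(t_2)$] Parametric transversality \cite[Chapter 3]{Hirs76}. Let a smooth
section of a vector bundle depend linearly on a finite-dimensional parameter.
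If the values of these sections fill every fibre, then the section is
transversal to the zero section for almost every parameter.

\item[$(t_3)$] Euler classes \cite[Sections 11, 12 and 20]{BotTu82}. Consider a
smooth complex vector bundle over a compact oriented manifold. The zero set of
a transversal section is Poincar\'e dual to the Euler class. If this class is
nonzero, every section has a zero. The Euler class of a direct sum is the
product of the Euler classes.

\item[$(t_4)$] The rational cohomology ring of $\prod_i\CP^{N_i-1}$ is
$\mathbb Q[s_1,s_2,\dots]/(s_1^{N_1},s_2^{N_2},\dots)$, where $s_i$ is the
hyperplane class of the $i$th factor. Suppose that a smooth complex function of
unit vectors $z_i\in\Cx^{N_i}$ is multiplied by $\prod_i\zeta_i^{d_i}$ when
each $z_i$ is replaced by $\zeta_iz_i$, $|\zeta_i|=1$. Then it is a section of
a line bundle with Euler class $\sum_id_is_i$.

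\item[$(t_5)$] A nonempty compact complex submanifold $Z$ of a projective
space, of pure dimension, satisfies $\int_Zh^{\dim Z}>0$, where $h$ is the
hyperplane class and $\dim Z$ is the complex dimension \cite{GriHar78}.
\end{itemize}

\section{Conditions for H\"older error bounds}\label{Sect:3}

The exponent is governed by configurations of the following kind.

\begin{definition}
A \emph{chain of length} $d\ge1$ for $B$ consists of vectors
$q_1,\dots,q_d\in\R^m$, null vectors $u_1,\dots,u_d\in\R^{k+1}$ and vectors
$x_1,\dots,x_{d+1}\in\R^n$ such that
\begin{itemize}
\item[$(c_1)$] $B(q_j,x_i)\in\R u_j$ whenever $j<i\le d+1$;
\item[$(c_2)$] $B(q_j,x_j)\in H_{u_j}\setminus\R u_j$ for $j=1,\dots,d$;
\item[$(c_3)$] $B(q_d,x_{d+1})\ne0$.
\end{itemize}
The chain is \emph{strict} if $d\ge2$, the vectors $u_1$ and $u_2$ are not
parallel, and there is a further vector $x_0\in\R^n$ such that
\begin{itemize}
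\item[$(c_4)$] $B(q_j,x_{d+1})\ne0$ and $B(q_j,x_{j-1})\notin H_{u_j}$ for
$j=1,\dots,d$.
\end{itemize}
\end{definition}

The vectors $q_j$ in a chain may be linearly dependent. The next lemma limits
the extent to which this can happen.

\begin{lemma}\label{lem:rank}
Every chain of length $d$ has the following properties:
\begin{itemize}
\item[(i)] $x_1,\dots,x_{d+1}$ are linearly independent;
\item[(ii)] $\dim\spn\{q_1,\dots,q_t\}\ge t/2$ for $t=1,\dots,d$;
\item[(iii)] $d\le2m-2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By $(c_3)$, $x_{d+1}\ne0$. By $(c_1)$ and $(c_2)$, no $x_j$ with $j\le d$
lies in the span of $x_{j+1},\dots,x_{d+1}$.

(ii) Let $W_t=\spn\{q_1,\dots,q_t\}$, $w_t=\dim W_t$ and
$$
  \mathcal T_t=\{\Theta:W_t\to\R^{k+1}\hbox{ linear}\ :\
  \Theta q_j\in\R u_j,\ j=1,\dots,t\},
$$
with $W_0$ and $\mathcal T_0$ trivial. If $q_t\notin W_{t-1}$, then
$\dim\mathcal T_t=\dim\mathcal T_{t-1}+1$. Otherwise call $t$ \emph{dependent}.
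In this case $\mathcal T_t$ is a proper subspace of $\mathcal T_{t-1}$, because
the restriction of $B(\cdot,x_t)$ belongs to $\mathcal T_{t-1}$ and not to
$\mathcal T_t$. There are $t-w_t$ dependent indices up to $t$, so
$$
  0\le\dim\mathcal T_t\le w_t-(t-w_t).
$$

(iii) If no index is dependent, then $d\le m\le2m-2$. Otherwise let $t$ be the
first dependent index, and write $q_t=\sum_{j<t}\alpha_jq_j$. The space
$\mathcal T_t$ is the kernel of the map
$$
  \mathcal T_{t-1}\longrightarrow\R^{k+1}/\R u_t,\qquad
  \Theta\longmapsto\Theta q_t+\R u_t.
$$
Since $q_1,\dots,q_{t-1}$ are independent, the range of this map is spanned by
the classes of those $u_j$ with $\alpha_j\ne0$. It contains the nonzero class
of $B(q_t,x_t)\in H_{u_t}$. If it were one-dimensional, some null vector $u_j$
would lie in $H_{u_t}\setminus\R u_t$, contrary to (\ref{eq:space}). So the
dimension drops by at least two at the index $t$, and
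$\dim\mathcal T_d\le2w_d-d-1$. On the other hand, $B(\cdot,x_{d+1})$ gives a
nonzero element of $\mathcal T_d$. Hence $d\le2w_d-2\le2m-2$.
\end{proof}

The proof of the next proposition is a facial reduction in the manner of
\cite{LuoStu00,Stur00}. It treats one constraint at a time and records a vector
whenever a square root is lost.

\begin{proposition}\label{pro:upper}
If $B$ has no chain of length greater than $d\ge0$, then every solvable
$(\RSFP)$ has an error bound with exponent $2^{-d}$.
\end{proposition}

\begin{proof}
Describe $S$ as in (\ref{eq:S}), and put $F_j=B(q_j,\cdot)$ and
$\rho(x)=\sum_j\dist{F_jx}{L}$. The function $\rho$ is Lipschitz continuous,
and $\rho\le c\nu$ by (\ref{eq:res}). The argument maintains a polyhedron $P$
and a set $J\subseteq\{1,\dots,f\}$ such that
$$
  S\subseteq P\subseteq C\qquad\hbox{and}\qquad
  F_j(P)\subseteq L,\quad\forall j\notin J.
$$
Initially $P=C$ and $J=\{1,\dots,f\}$. All estimates below are meant on bounded
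sets.

\emph{Termination.} Suppose that some $\hat x\in P$ satisfies
$F_j\hat x\in\inte L$ for all $j\in J$. This includes the case $J=\varnothing$.
Choose $\epsilon>0$ such that $L$ contains the closed balls of radius
$\epsilon$ around these points. For $x\in P$ and
$t=\rho(x)/(\rho(x)+\epsilon)$, the point $(1-t)x+t\hat x$ lies in $S$. Hence
$\dist{x}{S}\le c\rho(x)$ for $x\in P$, and the procedure stops.

\emph{Reduction.} Otherwise the convex set $\{(F_jx)_{j\in J}:\ x\in P\}$
misses the open cone $(\inte L)^J$. By separation there are $y_j\in L$, not all
zero, with $\sum_{j\in J}\langle y_j,F_jx\rangle\le0$ on $P$. Each term is at
least $-c\rho(x)$, so each term has absolute value at most $c\rho(x)$. Fix $j$
with $y_j\ne0$, and write $y=y_j$ and $F=F_j$. Then
\begin{equation}\label{eq:small}
  |\langle y,Fx\rangle|\le c\rho(x),\quad\forall x\in P.
\end{equation}
The set $R=\{z\in L:\ \langle y,z\rangle=0\}$ is either $\{0\}$ or a ray. Thus
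$P^+=P\cap F^{-1}(R)$ is a polyhedron, and it contains $S$ by (\ref{eq:small}).
The procedure continues with $P^+$ and $J\setminus\{j\}$, so it stops after at
most $f$ reductions.

To estimate $\dist{x}{P^+}$ for $x\in P$, let $z$ be the projection of $Fx$
onto $L$. Then $\|z-Fx\|\le\rho(x)$, $\|z\|\le\|Fx\|$ and
$\langle y,z\rangle\le c\rho(x)$. If $y\in\inte L$, then
$\|z\|\le c\langle y,z\rangle$, and $(t_1)$ gives
\begin{equation}\label{eq:lin}
  \dist{x}{P^+}\le c\rho(x),\quad\forall x\in P.
\end{equation}
If $y$ is null, rescale it so that $y=(1,-e)$ with $\|e\|=1$, and put
$u=(1,e)$. Then $R=\R_+u$, the orthogonal complement of $y$ is $H_u$, and
$$
  \|z-z_0u\|^2=\|\bar z\|^2-2z_0\langle e,\bar z\rangle+z_0^2
  \le2z_0\langle y,z\rangle.
$$
By $(t_1)$ it follows that
\begin{equation}\label{eq:sqrt}
  \dist{x}{P^+}\le c\Bigl(\rho(x)+\sqrt{\rho(x)\|Fx\|}\Bigr),
  \quad\forall x\in P.
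\end{equation}
Put $P'=P\cap F^{-1}(H_u)\supseteq P^+$. There are three cases.

\noindent$\bullet$ Case $F(P^+)=\{0\}$: here $\|Fx\|\le c\,\dist{x}{P^+}$, so
(\ref{eq:sqrt}) implies (\ref{eq:lin}).

\noindent$\bullet$ Case $F(P')\subseteq\R u$: by (\ref{eq:small}) and $(t_1)$,
there is $x'\in P'$ with $\|x-x'\|\le c\rho(x)$. On $\R u$ the distances from
$R$ and from $L$ coincide. Hence $\dist{Fx'}{R}\le\rho(x')\le c\rho(x)$, and
$(t_1)$ gives (\ref{eq:lin}) again.

\noindent$\bullet$ Remaining case: there are $x'\in P$ with
$Fx'\in H_u\setminus\R u$ and $x^+\in P^+$ with $Fx^+\ne0$. Call such a
reduction \emph{curved}. Here (\ref{eq:sqrt}) gives
$\dist{x}{P^+}\le c\sqrt{\rho(x)}$ for $x\in P$.

\emph{Counting.} List the vectors $q_j$, $u$ and $x'$ of the curved reductions
in the order in which they occur, and append the vector $x^+$ of the last one.
Since the polyhedra decrease, this is a chain. So at most $d$ reductions are
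curved.

Finally, suppose that $\dist{x}{P}\le c\nu(x)^\theta$ on bounded subsets of
$\R^n$, with $\theta\le1$. This holds initially with $\theta=1$. The projection
$\tilde x$ of $x$ onto $P$ then satisfies $\rho(\tilde x)\le c\nu(x)^\theta$.
Applying the above estimates to $\tilde x$ shows that a curved reduction
replaces $\theta$ by $\theta/2$, whereas the other reductions and the
termination step preserve it.
\end{proof}

Conversely, a strict chain allows one to reproduce inside $(\RSFP)$ the
repeated squaring of Sturm's example \cite{Stur00}.

\begin{proposition}\label{pro:lower}
If $B$ has a strict chain of length $d$, then there are a subspace $C$ and a
pointed polyhedral cone $Q$ such that $(h_2)$ holds, $S$ is a ray, and
$(\RSFP)$ has no error bound with exponent greater than $2^{-d}$. In
particular, $\delta(\U)\ge d$.
\end{proposition}

\begin{proof}
After changing the signs of some $q_j$ and rescaling the $u_j$, one may assume
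that $u_j=B(q_j,x_{d+1})\in L$. After changing the signs of some of
$x_0,\dots,x_{d-1}$, one may also assume that
$$
  \alpha_j=[u_j,B(q_j,x_{j-1})]>0,\quad j=1,\dots,d.
$$
Since $u_1$ and $u_2$ are not parallel, $B(q_1+q_2,x_{d+1})\in\inte L$. Choose
a basis $q_{d+1},\dots,q_{d+m}$ of $\R^m$ so close to $q_1+q_2$ that
$B(q_j,x_{d+1})\in\inte L$ for $j>d$. Define
$$
  C=\spn\{x_1,\dots,x_{d+1}\},\qquad
  Q=\{y\ :\ \langle q_j,y\rangle\ge0,\ j=1,\dots,d+m\}.
$$
The cone $Q$ is pointed. Let $x=\sum_{i=1}^{d+1}\xi_ix_i$, and suppose that its
first nonzero coefficient has index $j\le d$. Then
$B(q_j,x)\in H_{u_j}\setminus\R u_j$, so $x\notin S$ by (\ref{eq:space}). It
follows that $S=\R_+x_{d+1}$.

Fix $K>0$ and, for small $t>0$, set
$$
  x(t)=x_{d+1}+\sum_{i=0}^d\xi_ix_i,\qquad\xi_d=t,\qquad\xi_{i-1}=K\xi_i^2.
$$
For $j\le d$ put $z_j=B(q_j,x_j)$. By $(c_1)$, as $t\downarrow0$,
$$
  B(q_j,x(t))=\lambda_j(t)u_j+\xi_jz_j+K\xi_j^2B(q_j,x_{j-1})+O(\xi_j^4),
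$$
where the scalar $\lambda_j(t)$ tends to $1$. Since $[u_j,u_j]=[u_j,z_j]=0$,
one obtains
$$
  [B(q_j,x(t)),B(q_j,x(t))]=\bigl(2K\alpha_j+[z_j,z_j]+o(1)\bigr)\xi_j^2.
$$
Take $K$ so large that $2K\alpha_j+[z_j,z_j]>0$ for all $j\le d$. The first
coordinate of $u_j$ is positive, so $B(q_j,x(t))\in\inte L$ for small $t$. The
same holds for $j>d$ by continuity. Thus $x(t)$ is an interior point of
$\bigcap_{A\in\U}A^{-1}(Q)$, which proves $(h_2)$. Furthermore,
$$
  \nu(x(t))=\dist{x(t)}{C}\le\xi_0\|x_0\|\le c\,t^{2^d}.
$$
On the other hand, $x(t)=x_{d+1}+tx_d+O(t^2)$, so $\dist{x(t)}{S}\ge ct$ by
Lemma \ref{lem:rank}(i).
\end{proof}

The next lemma shows that Lemma \ref{lem:rank}(iii) is sharp. The chain starts
with a basis. Lagrange interpolation then supplies almost as many dependent
vectors.

\begin{lemma}\label{lem:model}
For all $\beta\ge2$ and $k\ge2$ there is a bilinear map
$B^\circ:\R^\beta\times\R^{2\beta}\to\R^{k+1}$ with a strict chain of length
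$2\beta-2$.
\end{lemma}

\begin{proof}
For $\tau\in\R$ let $u(\tau)=(1+\tau^2,1-\tau^2,2\tau,0,\dots,0)$, and let
$v=(1,-1,0,\dots,0)$. The vectors $u(\tau)$ are null and pairwise nonparallel.
Their derivatives satisfy $u'(\tau)\in H_{u(\tau)}\setminus\R u(\tau)$.
Moreover, $[u(\tau),v]=2$ and
\begin{equation}\label{eq:taylor}
  u(\tau)=u(\sigma)+(\tau-\sigma)u'(\sigma)+(\tau-\sigma)^2v.
\end{equation}
Choose distinct real numbers
$\tau_1,\dots,\tau_\beta,\sigma_1,\dots,\sigma_{\beta-2}$, and put
$w_j=\prod_{i\ne j}(\tau_j-\tau_i)^{-1}$. For a polynomial $\pi$ of degree at
most $\beta-2$, Lagrange's formula gives
\begin{equation}\label{eq:lagr}
  \sum_jw_j\pi(\tau_j)=0,\qquad
  \sum_j\frac{w_j\pi(\tau_j)}{\sigma-\tau_j}
  =\frac{\pi(\sigma)}{\prod_j(\sigma-\tau_j)}.
\end{equation}
For $0\le h\le\beta-2$ and $\lambda\in\R^\beta$ define
$$
  \pi_h(\tau)=\prod_{g=h+1}^{\beta-2}(\tau-\sigma_g),\qquad
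  \psi_h(\lambda)=\sum_jw_j\pi_h(\tau_j)\lambda_j.
$$
The polynomials $\pi_h$ have distinct degrees, none exceeding $\beta-2$. Hence
the functionals $\psi_h$ are linearly independent, and they vanish at
$\mathbf 1=(1,\dots,1)$. Choose $\lambda^0,\dots,\lambda^{\beta-2}\in\R^\beta$
such that $\psi_h(\lambda^g)$ equals $1$ if $g=h$ and $0$ otherwise.

Let $x_0,\dots,x_{2\beta-1}$ be a basis of $\R^{2\beta}$. For $j=1,\dots,\beta$
set
$$
  B^\circ(e_j,x_i)=\begin{cases}
    v&\hbox{if } i=j-1,\\
    u'(\tau_j)&\hbox{if } i=j<\beta,\\
    \lambda^g_j\,u(\tau_j)&\hbox{if } i=\beta+g,\ 0\le g\le\beta-2,\\
    u(\tau_j)&\hbox{if } i=2\beta-1,\\
    0&\hbox{otherwise},
  \end{cases}
$$
and then add $\epsilon u'(\tau_\beta)$ to the single value
$B^\circ(e_\beta,x_\beta)$, where $\epsilon>0$ is small. With $q_j=e_j$ and
$u_j=u(\tau_j)$, conditions $(c_1)$, $(c_2)$ and $(c_4)$ hold for $j\le\beta$.

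For $1\le h\le\beta-2$ set
$$
  q_{\beta+h}=\sum_j\frac{w_j\pi_h(\tau_j)}{\tau_j-\sigma_h}\,e_j,\qquad
  u_{\beta+h}=u(\sigma_h).
$$
Suppose that $B^\circ(e_j,x)=\lambda_ju(\tau_j)$ for all $j$. Since
$(\tau-\sigma_h)\pi_h(\tau)=\pi_{h-1}(\tau)$, formula (\ref{eq:taylor}) gives
$$
  B^\circ(q_{\beta+h},x)=\langle q_{\beta+h},\lambda\rangle u(\sigma_h)
  +\psi_h(\lambda)u'(\sigma_h)+\psi_{h-1}(\lambda)v.
$$
So, modulo $\R u(\sigma_h)$, the vector $B^\circ(q_{\beta+h},x_i)$ equals $0$
for $i>\beta+h$, equals $u'(\sigma_h)$ for $i=\beta+h$, and equals $v$ for
$i=\beta+h-1$. The last value is changed by $O(\epsilon)$ when $h=1$, and it
stays outside $H_{u(\sigma_1)}$ for small $\epsilon$. Finally,
$\langle q_{\beta+h},\mathbf 1\rangle\ne0$ by (\ref{eq:lagr}), because
$\pi_h(\sigma_h)\ne0$. Hence $B^\circ(q_{\beta+h},x_{2\beta-1})\ne0$, and all
the conditions are verified.
\end{proof}

\begin{theorem}[Optimal exponent over all ellipsoids]\label{thm:all}
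Let $(a_0)$ and $(a_1)$ hold.
\begin{itemize}
\item[(i)] Every solvable $(\RSFP)$ has an error bound with exponent $4^{1-m}$.
\item[(ii)] Suppose that $x\mapsto(A_0x,\dots,A_kx)$ maps $\R^n$ onto
$(\R^m)^{k+1}$, as happens for almost every $\Atup$ when $n\ge(k+1)m$. Then
$(h_1)$ holds and $\delta(\U)=2m-2$. More precisely, there are a subspace $C$
and a pointed polyhedral cone $Q$ satisfying $(h_2)$ for which every exponent
greater than $4^{1-m}$ fails.
\end{itemize}
\end{theorem}

\begin{proof}
Assertion (i) follows from Lemma \ref{lem:rank}(iii) and Proposition
\ref{pro:upper}. As for (ii), given $y\in\R^m$, choose $x$ with $A_0x=y$ and
$A_rx=0$ for $r\ge1$. Then $Ax=y$ for all $A\in\U$, which proves $(h_1)$. The
hypothesis also says that every linear map $\R^m\to\R^{k+1}$ has the form
$B(\cdot,x)$. Therefore the strict chain of Lemma \ref{lem:model}, with
$\beta=m$, can be reproduced for $B$, and Proposition \ref{pro:lower} applies.
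\end{proof}

\begin{example}
Let $k=2$, $n=3m$ and $x=(y^0,y^1,y^2)\in(\R^m)^3$, with $A_rx=y^r$. Then
$(\RSFP)$ asks for a possibly degenerate ellipse
$\{y^0+\omega_1y^1+\omega_2y^2:\ \|\omega\|\le1\}$ inside $Q$, subject to
linear constraints on $y^0,y^1,y^2$. For $m=3$, Theorem \ref{thm:all} says that
the exponent $1/16$ is valid for every solvable problem, however many facets
$Q$ has, and that it cannot be increased.
\end{example}

\section{Error bounds in the generic case}\label{Sect:4}

If $n<(k+1)m$, the maps $B(\cdot,x)$ can no longer be prescribed freely. Long
chains then require the vectors $q_j$ and $x_i$ to be chosen jointly. In this
section it is assumed that $m\le n$, as $(h_1)$ requires, and the notation
$$
  \Lambda=m+2n+2\sqrt{mn},\qquad
  \bar d=\frac{m+2n+k+\sqrt{(2m+4k)(2n+k)}}{k}
$$
is used. The upper estimate comes from a count of parameters.

\begin{proposition}\label{pro:count}
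For almost every $\Atup$, all chains have length at most $\bar d$.
\end{proposition}

\begin{proof}
Fix $a\le m$, $a'\le n$ and a set
$E\subseteq\{1,\dots,a\}\times\{1,\dots,a'\}$. Consider independent vectors
$p_1,\dots,p_a\in\R^m$, independent vectors $x_1,\dots,x_{a'}\in\R^n$ and lines
$l_1,\dots,l_a$ through the origin of $\R^{k+1}$. These data form a manifold of
dimension $(m+k)a+na'$. For fixed data, the conditions
\begin{equation}\label{eq:pattern}
  B(p_h,x_i)\in l_h,\quad\forall(h,i)\in E,
\end{equation}
define a subspace of codimension $k|E|$ in the space of tuples $\Atup$. These
subspaces form a vector bundle. If $k|E|>(m+k)a+na'$, its total space has
smaller dimension than the space of tuples, so its image there has measure
zero. Discard these finitely many sets of measure zero. For the remaining
tuples, (\ref{eq:pattern}) is possible only if
\begin{equation}\label{eq:proper}
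  |E|\le\mu a+\mu'a',\qquad\hbox{where }\ \mu=\frac mk+1,\quad\mu'=\frac nk.
\end{equation}

Now take a chain of length $d$. By Lemma \ref{lem:rank}(ii), one can
successively choose independent vectors $p_h\in\{q_1,\dots,q_{2h-1}\}$ for
$1\le h\le d/2$. By $(c_1)$ and Lemma \ref{lem:rank}(i), conditions
(\ref{eq:pattern}) hold with
$$
  E=\{(h,i)\ :\ h\ge1,\ 2h\le i\le d\},\qquad|E|=\lfloor d^2/4\rfloor.
$$
Row $h$ of $E$ has $d-2h+1$ elements, and column $i$ has $\lfloor i/2\rfloor$.
Delete simultaneously the rows with at most $\mu$ elements and the columns with
at most $\mu'$ elements, and apply (\ref{eq:proper}) to what is left. With
$D=d+1$, this gives
\begin{align*}
  \frac{D(D-2)}4\le|E|
  &\le\sum_{1\le h\le d/2}\min\{d-2h+1,\mu\}
   +\sum_{i=1}^d\min\{\lfloor i/2\rfloor,\mu'\}\\
  &\le\frac12\int_0^D\min\{t,\mu\}\,dt+\int_0^D\min\{t/2,\mu'\}\,dt.
\end{align*}
If $D<\max\{\mu,2\mu'\}$, then $d\le\bar d$. Otherwise the last expression
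equals $\mu D/2-\mu^2/4+\mu'D-\mu'^2$, so that
$$
  D^2-2(\mu+2\mu'+1)D+\mu^2+4\mu'^2\le0.
$$
Since $(\mu+2\mu'+1)^2-\mu^2-4\mu'^2=(2\mu+2)(2\mu'+1)-1$, it follows that
$$
  d\le\mu+2\mu'+\sqrt{(2\mu+2)(2\mu'+1)}=\bar d.\qedhere
$$
\end{proof}

To approach this bound one has to solve a large system of bilinear equations
over the reals. Over $\Cx$, generic solvability of such systems can be decided
by a tangent space computation. This method is familiar from general
representations of quivers \cite{Scho92} and from interference alignment
\cite{BrCaTs14,RaLyLu12}. Over $\R$, it yields solutions only for an open set
of tuples. The passage to almost every tuple rests on the principle that a
complex enumerative problem controls a real problem of twice its size, which is
developed by Feh\'er and Matszangosz in \cite{FehMat22}. The version needed
here is proved directly.

A \emph{staircase} is a set $\Gamma\subseteq\{1,\dots,a\}\times\{1,\dots,a'\}$
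that contains, along with $(j,i)$, all pairs $(j',i')$ with $j'\le j$ and
$i'\le i$. It is viewed as a bipartite graph whose vertices are the $a$ rows
and the $a'$ columns. Its \emph{double} is
$$
  \widetilde\Gamma=\{(j,i)\ :\ (\lceil j/2\rceil,\lceil i/2\rceil)\in\Gamma\}.
$$
Given a linear order on the vertices of a graph, the \emph{load} of a vertex is
the number of its neighbours that precede it. For a list of orders, with
repetitions allowed, the \emph{total load} is the sum of the loads.

\begin{proposition}\label{pro:onto}
Let $M=\lfloor m/2\rfloor$ and $N=\lfloor n/2\rfloor$. Suppose that the
vertices of a staircase $\Gamma$ admit a list of $k+1$ orders with total load
at most $M-a$ at every row and at most $N-a'$ at every column. Then, for almost
every $\Atup$, the map
$$
  \Phi:(\R^m)^{2a}\times(\R^n)^{2a'}\longrightarrow
  (\R^{k+1})^{\widetilde\Gamma},\qquad
  \Phi(p,x)=\bigl(B(p_j,x_i)\bigr)_{(j,i)\in\widetilde\Gamma},
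$$
is onto.
\end{proposition}

\begin{proof}
\emph{Step 1: a complex problem of half the size.} Call a tuple
$G=(G_0,\dots,G_k)$ of complex $M\times N$ matrices \emph{good} if there are
independent $p_1,\dots,p_a\in\Cx^M$ and independent $x_1,\dots,x_{a'}\in\Cx^N$
with
\begin{equation}\label{eq:complex}
  p_j^\top G_rx_i=0,\quad\forall(j,i)\in\Gamma,\ r=0,\dots,k.
\end{equation}
The claim is that the good tuples contain a nonempty open set.

Look for solutions of the form $p_j=(e_j,\eta_j)$ and $x_i=(e_i,\xi_i)$, with
$\eta_j\in\Cx^{M-a}$ and $\xi_i\in\Cx^{N-a'}$. Choose vectors
$U_{rj}\in\Cx^{N-a'}$ such that every subfamily of at most $N-a'$ of them is
independent. Choose $V_{ri}\in\Cx^{M-a}$ in the same way. Let $o_r(j)$ and
$o'_r(i)$ be the positions of row $j$ and of column $i$ in the $r$th order. For
$\epsilon>0$ take
$$
  G_r=\begin{pmatrix}0&U_r\\V_r&0\end{pmatrix},
$$
where the upper left block has size $a\times a'$, the $j$th row of $U_r$ is
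$\epsilon^{o_r(j)}U_{rj}^\top$, and the $i$th column of $V_r$ is
$\epsilon^{o'_r(i)}V_{ri}$. The left-hand sides of (\ref{eq:complex}) become
the linear forms
$$
  \epsilon^{o_r(j)}U_{rj}^\top\xi_i+\epsilon^{o'_r(i)}V_{ri}^\top\eta_j.
$$
Divide each form by $\epsilon^{\min\{o_r(j),o'_r(i)\}}$ and let
$\epsilon\downarrow0$. The limit is $U_{rj}^\top\xi_i$ if row $j$ precedes
column $i$ in the $r$th order, and $V_{ri}^\top\eta_j$ otherwise. The number of
limit forms involving $\xi_i$ is the total load of column $i$, so they are
independent. The same holds for each $\eta_j$. Hence all the limit forms are
independent, and so are the original forms for small $\epsilon$. By the
implicit function theorem, all tuples near such a $G$ are good.

\emph{Step 2: a nonzero coefficient.} In the variables $s=(s_1,\dots,s_a)$ and
$t=(t_1,\dots,t_{a'})$, consider the polynomial
$$
  \Pi(s,t)=\prod_{j<j'}(s_j-s_{j'})\prod_{i<i'}(t_i-t_{i'})
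  \prod_{(j,i)\in\Gamma}(s_j+t_i)^{k+1}.
$$
The claim is that some monomial occurring in $\Pi$ has degree at most $M-1$ in
each $s_j$ and at most $N-1$ in each $t_i$.

Let $\mathcal F$ be the connected projective manifold of pairs of flags
$Y_1\subset\dots\subset Y_a\subseteq\Cx^M$ and
$X_1\subset\dots\subset X_{a'}\subseteq\Cx^N$, with $\dim Y_j=j$ and
$\dim X_i=i$. Since $\Gamma$ is a staircase, the spaces
$\sum_{(j,i)\in\Gamma}Y_j\otimes X_i$ form a holomorphic vector bundle
$\mathcal E$ of rank $|\Gamma|$ over $\mathcal F$. Each $G_r$ is a linear
functional on $\Cx^M\otimes\Cx^N$. By restriction, $G$ defines a holomorphic
section of $(\mathcal E^*)^{\oplus(k+1)}$, which has a zero exactly when $G$ is
good. These sections fill every fibre. By $(t_2)$ and Step 1, one of them is
transversal to the zero section and has a nonempty zero set $Z$. By $(t_5)$,
$\int_Zh^{\dim Z}>0$, where
$$
  h=\sum_jc_1(\det Y_j^*)+\sum_ic_1(\det X_i^*)
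$$
is the hyperplane class of the Pl\"ucker--Segre embedding of $\mathcal F$.

Successive Hermitian orthogonal complements identify $\mathcal F$, as a smooth
manifold, with the set of points of
$\mathcal P=(\CP^{M-1})^a\times(\CP^{N-1})^{a'}$ at which the lines within each
of the two families are mutually orthogonal. Let $s_j$ and $t_i$ denote the
hyperplane classes of the factors. The submanifold $\mathcal F$ is cut out
transversally by the Hermitian products of pairs of unit representatives. By
$(t_3)$ and $(t_4)$, it is dual to $\pm\prod(s_j-s_{j'})\prod(t_i-t_{i'})$. The
bundles $Y_j$ and $X_i$ split smoothly into tautological lines. Hence
$\mathcal E^*$ has Euler class $\prod_\Gamma(s_j+t_i)$, and $h$ is the
restriction of a linear combination $\tilde h$ of the $s_j$ and $t_i$.
Therefore
$$
  \int_{\mathcal P}\Pi(s,t)\,\tilde h^{\dim Z}=\pm\int_Zh^{\dim Z}\ne0.
$$
So $\Pi$ is nonzero in the cohomology of $\mathcal P$, which is the claim.

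\emph{Step 3: a real zero for every $\Atup$.} On
$(\CP^{m-1})^a\times(\CP^{n-1})^{a'}$, with unit representatives $w_j\in\Cx^m$
and $z_i\in\Cx^n$, consider the equations
\begin{gather*}
  w_j^\top w_j=0,\qquad
  w_j^\top w_{j'}=w_j^\top\overline{w_{j'}}=0\quad(j<j'),\\
  z_i^\top z_i=0,\qquad
  z_i^\top z_{i'}=z_i^\top\overline{z_{i'}}=0\quad(i<i'),\\
  w_j^\top A_rz_i=w_j^\top A_r\overline{z_i}=0
  \quad((j,i)\in\Gamma,\ r=0,\dots,k),
\end{gather*}
where the overline denotes complex conjugation. Denote the hyperplane classes
again by $s_j$ and $t_i$. By $(t_4)$, the left-hand sides are sections of line
bundles with Euler classes $2s_j$, $s_j\pm s_{j'}$, $2t_i$, $t_i\pm t_{i'}$ and
$s_j\pm t_i$. The direct sum of these bundles has Euler class
$$
  \pm2^{a+a'}\prod_js_j\prod_it_i\cdot
  \Pi(s_1^2,\dots,s_a^2,-t_1^2,\dots,-t_{a'}^2).
$$
By Step 2, this polynomial contains a monomial of degree at most $2M-1\le m-1$
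in each $s_j$ and at most $2N-1\le n-1$ in each $t_i$. So the Euler class is
nonzero, and by $(t_3)$ the equations have a solution.

Let $p_{2j-1},p_{2j}$ be the real and imaginary parts of $w_j$, and let
$x_{2i-1},x_{2i}$ be those of $z_i$. The first two lines of equations show that
each of the families $p$ and $x$ consists of nonzero, mutually orthogonal
vectors. Since the $A_r$ are real, the third line says that $\Phi(p,x)=0$.

\emph{Step 4: surjectivity.} Let $\mathcal O$ be the open set of pairs $(p,x)$
in which both families are linearly independent. At each point of $\mathcal O$,
the linear map $\Atup\mapsto\Phi(p,x)$ is onto. By $(t_2)$, for almost every
$\Atup$ the origin is a regular value of the restriction of $\Phi$ to
$\mathcal O$. By Step 3 this value is attained, so the range of $\Phi$ contains
a neighbourhood of the origin. As $\Phi$ is homogeneous in $x$, it is onto.
\end{proof}

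For positive integers $T$ and $b$, let $\Gamma_{T,b}$ be the following
staircase. Its rows form $T$ consecutive groups of size $b$, and its columns
form $T$ consecutive groups of size $2b$. A row in group $t$ is adjacent to a
column in group $s$ if and only if $s+t\le T+1$. The next lemma balances the
loads on $\Gamma_{T,b}$. Its proof combines Hakimi's counting condition for
orientations \cite{Haki65} with Edmonds' greedy argument \cite{Edmo70}.

\begin{lemma}\label{lem:orders}
The staircase $\Gamma_{T,b}$ satisfies the hypothesis of Proposition
\ref{pro:onto} whenever
\begin{equation}\label{eq:room}
  \frac{4b(k+1)(T+1)}{\Lambda}+\frac{11bT^2}{m}\le1.
\end{equation}
\end{lemma}

\begin{proof}
Put $\alpha=m/\Lambda$ and $\alpha'=2n/\Lambda$, so that
$(1-\alpha-\alpha')^2=2\alpha\alpha'$. For $\theta,\theta'\in[0,1]$, let
$g(\theta,\theta')$ be the area of the part of $[0,\theta]\times[0,\theta']$ in
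which the coordinates sum to at most $1$. Then
\begin{equation}\label{eq:area}
  g(\theta,\theta')\le\alpha\theta+\alpha'\theta'.
\end{equation}
Indeed, if $\theta+\theta'\ge1$, then $2g=1-(1-\theta)^2-(1-\theta')^2$, and
the relation between $\alpha$ and $\alpha'$ gives
$$
  2(\alpha\theta+\alpha'\theta'-g)=(1-\theta-\alpha)^2+(1-\theta'-\alpha')^2.
$$
If $\theta+\theta'\le1$, then $g=\theta\theta'$, and (\ref{eq:area}) follows by
scaling from the case $\theta+\theta'=1$.

Consider the graph whose $2T$ vertices are the groups. Give each row group the
capacity $(T+1)\alpha$ and each column group the capacity $(T+1)\alpha'$. Among
sets with prescribed numbers of row groups and column groups, the initial
groups span the most edges. The edges correspond to the unit squares
$[t-1,t]\times[s-1,s]$ with $s+t\le T+1$. So (\ref{eq:area}), rescaled by
$T+1$, shows that no set of vertices spans more edges than the sum of its
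capacities.

It follows that some convex combination of the load vectors of orders on this
graph is bounded above by the capacity vector $\chi$. Otherwise, by separation,
there would be $y\in\R^{2T}_+$ with
$\langle y,\lambda\rangle>\langle y,\chi\rangle$ for every load vector
$\lambda$. But if the vertices are listed by nonincreasing $y$, then
\begin{align*}
  \langle y,\lambda\rangle=\sum_{\text{edges }vv'}\min\{y_v,y_{v'}\}
  &=\int_0^\infty\bigl|\{\hbox{edges }vv':\ y_v>\theta,\ y_{v'}>\theta\}\bigr|
   \,d\theta\\
  &\le\int_0^\infty\sum_{v:\,y_v>\theta}\chi_v\,d\theta=\langle y,\chi\rangle.
\end{align*}

All load vectors have the same coordinate sum. By Carath\'eodory's theorem, the
combination can be taken to involve at most $2T$ orders. Repeat an order of
weight $\theta$ exactly $\lceil(k+1)\theta\rceil$ times, and keep $k+1$ members
of the resulting list. A single load is at most $T$, so the total load of a
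group $v$ is at most $(k+1)\chi_v+2T^2$.

Refine these orders to orders on $\Gamma_{T,b}$ in which each group is an
interval. The load of a row is $2b$ times that of its group, and the load of a
column is $b$ times that of its group. Here $a=bT$ and $a'=2bT$. Thus it
suffices to check that
$$
  2b(k+1)(T+1)\frac m\Lambda+4bT^2+bT\le\frac{m-1}2,\qquad
  2b(k+1)(T+1)\frac n\Lambda+2bT^2+2bT\le\frac{n-1}2.
$$
These inequalities follow on multiplying (\ref{eq:room}) by $m/2$ and by $n/2$,
since $m\le n$ and $bT^2\ge1$.
\end{proof}

\begin{theorem}[Exponent of a generic ellipsoid]\label{thm:generic}
Let $2\le m\le n$ and $k\ge2$. For almost every $\Atup$ the following estimates
hold:
\begin{itemize}
\item[(i)] $\delta(\U)\le\min\{2m-2,\ n-1,\ \bar d\}$;
\item[(ii)] $\delta(\U)\ge2\min\{m,\lfloor n/(k+1)\rfloor\}-2$;
\item[(iii)] for every positive integer $T$ with $14T^2n\le(k+1)m$,
$$
  \delta(\U)\ge\frac{T}{T+2}\cdot\frac{m+2n+2\sqrt{mn}}{k+1}-6T.
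$$
\end{itemize}
Each of the lower bounds, when positive, is witnessed by a subspace $C$ and a
pointed polyhedral cone $Q$ satisfying $(h_2)$.
\end{theorem}

\begin{proof}
Assertion (i) follows from Lemma \ref{lem:rank} and Propositions
\ref{pro:upper} and \ref{pro:count}. For the other assertions it suffices, by
Proposition \ref{pro:lower}, to construct strict chains.

(ii) Let $\beta=\min\{m,\lfloor n/(k+1)\rfloor\}$. One may assume $\beta\ge2$.
Since $\beta(k+1)\le n$, the linear map $x\mapsto(B(e_j,x))_{j\le\beta}$ is
onto for almost every $\Atup$. So the chain of Lemma \ref{lem:model} can be
reproduced for $B$.

(iii) Set
$$
  b=\Bigl\lfloor\frac{\Lambda}{4(k+1)(T+2)}\Bigr\rfloor.
$$
If $b=0$, the asserted bound is negative, so let $b\ge1$. The first term in
(\ref{eq:room}) is at most $(T+1)/(T+2)$. Since $\Lambda\le5n$, the second is
at most
$$
  \frac{55\,T^2n}{4(k+1)m(T+2)}\le\frac1{T+2}.
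$$
So Lemma \ref{lem:orders} and Proposition \ref{pro:onto} apply. Put $\beta=2b$
and number the column groups in reverse order. For almost every $\Atup$ the
conclusion then reads as follows. One can choose $T$ groups of $\beta$ vectors
$p\in\R^m$ and $T$ groups of $2\beta$ vectors $x\in\R^n$ so that $B(p,x)$ takes
arbitrarily prescribed values for all $p$ in group $t$ and $x$ in group
$s\ge t$.

Let $\ell=2\beta-2$ and $d=T\ell$. Denote the strict chain of Lemma
\ref{lem:model} by $q^\circ_j$, $u^\circ_j$ $(1\le j\le\ell)$ and $x^\circ_i$
$(0\le i\le\ell+1)$. Assign unknown vectors $x_0,\dots,x_{d+1}$ to the column
groups by putting $x_i$ into group $s$ if $(s-1)\ell\le i<s\ell$, and by
putting $x_d$ and $x_{d+1}$ into group $T$. No group receives more than
$\ell+2=2\beta$ vectors. Hence these vectors, together with vectors
$p_{t,1},\dots,p_{t,\beta}$ for $t=1,\dots,T$, can be chosen so that
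$$
  B(p_{t,j},x_i)=\begin{cases}
    B^\circ(e_j,x^\circ_{i-(t-1)\ell})&\hbox{if }(t-1)\ell\le i\le t\ell,\\
    0&\hbox{if }t\ell<i\le d,\\
    B^\circ(e_j,x^\circ_{\ell+1})&\hbox{if }i=d+1.
  \end{cases}
$$
Let $P_t:\R^\beta\to\R^m$ be the linear map with $P_te_j=p_{t,j}$. For
$1\le t\le T$ and $1\le j\le\ell$ set
$$
  q_{(t-1)\ell+j}=P_tq^\circ_j,\qquad u_{(t-1)\ell+j}=u^\circ_j.
$$
Conditions $(c_1)$--$(c_4)$ for $q_{(t-1)\ell+j}$ involve only vectors $x_i$
with $i\ge(t-1)\ell$. Each of them either repeats a condition of the model
chain or states that $0\in\R u^\circ_j$. This is therefore a strict chain, and
its length is
$$
  d=T(4b-2)\ge\frac{T\Lambda}{(T+2)(k+1)}-6T.\qedhere
$$
\end{proof}

\begin{corollary}\label{cor:asym}
For every $\epsilon>0$ there is $N_0$ with the following property. If $m\le n$
and $\min\{m,k,n/k\}\ge N_0$, then almost every $\Atup$ satisfies
$$
  (1-\epsilon)\delta_*\le\delta(\U)\le(1+\epsilon)\delta_*,\qquad
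  \hbox{where }\ \delta_*=\min\Bigl\{2m,\ \frac{m+2n+2\sqrt{mn}}k\Bigr\}.
$$
\end{corollary}

\begin{proof}
The symbol $o(1)$ refers to $\min\{m,k,n/k\}\to\infty$. One has
$k\bar d\le\Lambda+k+\sqrt{10nk+4k^2}$ and $\Lambda\ge2n$. So Theorem
\ref{thm:generic}(i) gives $\delta(\U)\le(1+o(1))\delta_*$.

For the lower bound, fix $\eta>0$ and a positive integer $T$ such that both
$2/(2+\eta+2\sqrt\eta)$ and $T/(T+2)$ exceed $1-\epsilon$. If $m\le\eta n$,
then $\Lambda\le(2+\eta+2\sqrt\eta)n$, and Theorem \ref{thm:generic}(ii) gives
$$
  \delta(\U)\ge(1-o(1))\min\{2m,2n/k\}
  \ge\frac{2-o(1)}{2+\eta+2\sqrt\eta}\,\delta_*.
$$
If $m>\eta n$, then Theorem \ref{thm:generic}(iii) applies as soon as
$k\ge14T^2/\eta$. It gives $\delta(\U)\ge(T/(T+2)-o(1))\Lambda/k$.
\end{proof}

\begin{example}[Square matrices]
Let $m=n\ge2$. For every $k\ge2$ and almost every $\Atup$, Theorem
\ref{thm:generic} and the inequality $\sqrt{(2n+4k)(2n+k)}\le2n+5k/2$ give
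$$
  2\Bigl\lfloor\frac n{k+1}\Bigr\rfloor-2\le\delta(\U)\le\frac{5n}k+\frac72.
$$
By Corollary \ref{cor:asym}, the optimal exponent is $32^{-(1+o(1))n/k}$ as $k$
and $n/k$ tend to infinity. With two uncertain parameters it is exponentially
small in $n$, whereas with $k\ge n$ parameters it is at least $2^{-8.5}$.
\end{example}

\begin{remark}
The estimates do not depend on the size of the ellipsoid. In particular, they
apply to almost every ellipsoid inside an arbitrarily small neighbourhood of a
matrix of rank $m$, where $(h_1)$ holds. For the problems constructed above,
replacing $\U$ by any polytope contained in it preserves solvability and
restores a linear error bound.
\end{remark}

\section{Conclusions}\label{Sect:5}

The polyhedral error bound of \cite{Uder26} extends to ellipsoidal uncertainty
only in H\"older form, and its surjectivity and interiority hypotheses do not
prevent the losses found here. For a polyhedron $C$, a polyhedral cone $Q$ and
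$m,k\ge2$, the best exponent that depends on $m$ alone is $4^{1-m}$. For
generic ellipsoids with $m\le n$, the logarithm of the best exponent has been
determined asymptotically, with its constant, as $m$, $k$ and $n/k$ grow.

These are worst-case statements, in which $C$ and $Q$ are chosen after $\U$ and
the constant $\kappa$ is not estimated. For fixed $k$ and $m=n\to\infty$,
Theorem \ref{thm:generic} gives the order of $\delta(\U)$ but not its leading
constant. Structured ellipsoids, such as those made of Toeplitz matrices, form
sets of measure zero. Theorem \ref{thm:all}(i) applies to them, but their
optimal exponents are not determined here.

\begin{thebibliography}{99}

\bibitem{BenNem99} Ben-Tal, A., Nemirovski, A.: Robust solutions of uncertain
linear programs. Oper. Res. Lett. 25, 1--13 (1999)

\bibitem{BorWol81} Borwein, J.M., Wolkowicz, H.: Regularizing the abstract
convex program. J. Math. Anal. Appl. 83, 495--530 (1981)

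\bibitem{BotTu82} Bott, R., Tu, L.W.: Differential Forms in Algebraic Topology.
Springer, New York (1982)

\bibitem{BrCaTs14} Bresler, G., Cartwright, D., Tse, D.: Feasibility of
interference alignment for the MIMO interference channel. IEEE Trans. Inform.
Theory 60, 5573--5586 (2014)

\bibitem{CenElf94} Censor, Y., Elfving, T.: A multiprojection algorithm using
Bregman projections in a product space. Numer. Algorithms 8, 221--239 (1994)

\bibitem{ChuJey16} Chuong, T.D., Jeyakumar, V.: Robust global error bounds for
uncertain linear inequality systems with applications. Linear Algebra Appl.
493, 183--205 (2016)

\bibitem{Edmo70} Edmonds, J.: Submodular functions, matroids, and certain
polyhedra. In: Combinatorial Structures and Their Applications, pp. 69--87.
Gordon and Breach, New York (1970)

\bibitem{FehMat22} Feh\'er, L.M., Matszangosz, \'A.K.: Halving spaces and lower
bounds in real enumerative geometry. arXiv:2006.11251 (2020)

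\bibitem{GriHar78} Griffiths, P., Harris, J.: Principles of Algebraic Geometry.
Wiley, New York (1978)

\bibitem{Haki65} Hakimi, S.L.: On the degrees of the vertices of a directed
graph. J. Franklin Inst. 279, 290--308 (1965)

\bibitem{Hirs76} Hirsch, M.W.: Differential Topology. Springer, New York (1976)

\bibitem{Hoff52} Hoffman, A.J.: On approximate solutions of systems of linear
inequalities. J. Res. Nat. Bur. Standards 49, 263--265 (1952)

\bibitem{LiLoPo21} Lindstrom, S.B., Louren\c co, B.F., Pong, T.K.: Optimal
error bounds in the absence of constraint qualifications with applications to
the $p$-cones and beyond. arXiv:2109.11729 (2021)

\bibitem{Lour21} Louren\c co, B.F.: Amenable cones: error bounds without
constraint qualifications. Math. Program. 186, 1--48 (2021)

\bibitem{LuoStu00} Luo, Z.-Q., Sturm, J.F.: Error analysis. In: Wolkowicz, H.,
Saigal, R., Vandenberghe, L. (eds.) Handbook of Semidefinite Programming,
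Chapter 7. Kluwer, Boston (2000)

\bibitem{RaLyLu12} Razaviyayn, M., Lyubeznik, G., Luo, Z.-Q.: On the degrees of
freedom achievable through interference alignment in a MIMO interference
channel. IEEE Trans. Signal Process. 60, 812--821 (2012)

\bibitem{Scho92} Schofield, A.: General representations of quivers. Proc.
London Math. Soc. (3) 65, 46--64 (1992)

\bibitem{Soys73} Soyster, A.L.: Convex programming with set-inclusive
constraints and applications to inexact linear programming. Oper. Res. 21,
1154--1157 (1973)

\bibitem{Stur00} Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM
J. Optim. 10, 1228--1248 (2000)

\bibitem{Uder26} Uderzo, A.: On a robust approach to ``split'' feasibility
problems: solvability and global error bound conditions. J. Optim. Theory Appl.
208, 119 (2026). Section numbers refer to the arXiv version of May 2025

\bibitem{YiLiPo26} Yi, M., Li, G., Pong, T.K.: Error bound for convex
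inequality systems via error-bound residual functions. arXiv:2612.36997 (2026)

\end{thebibliography}

\end{document}
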